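# A SHORT PROOF OF THE PÁLES–ZEIDAN CONDITIONS FOR MEASURABLE SET-VALUED CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Páles and Zeidan obtained second-order necessary conditions, with integrable multipliers and an integral curvature term, for Banach space problems with constraints $g(t,z)\in Q(t)$ and $h(t,z)=0$. Here $Q$ is measurable, has closed convex values in $\mathbb R^m$, and satisfies a uniform interiority condition. The conditions hold at regular solutions, along regular critical directions. We prove this theorem under the original hypotheses, using only textbook results. The curvature term is found by maximizing a quadratic polynomial, and it is integrated along a single sequence of simple functions.

**Key words.** second-order necessary conditions, admissible variations, measurable set-valued maps, support function, integrable multipliers

**AMS subject classifications.** Primary, 90C48; Secondary, 90C34, 49K27

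## 1. Introduction

This note concerns the problem

$$
(\mathcal P)\qquad \text{Minimize } F_0(z)\quad\text{subject to}\quad
\begin{cases}
F_i(z)\le 0 & (i=1,\dots,p),\\
g(t,z)\in Q(t) & \text{for a.e. } t\in\Omega,\\
h(t,z)=0 & \text{for a.e. } t\in\Omega,\\
K(z)=0,
\end{cases}
$$

where $z$ ranges over an open subset of a Banach space, $(\Omega,\mathcal A,\mu)$ is a complete finite measure space, and the sets $Q(t)\subset\mathbb R^m$ are closed and convex.

Kawasaki [8] observed that infinitely many inequality constraints produce an extra term in second-order conditions. Cominetti [2] treated general convex constraints, and Páles and Zeidan [10] allowed nonsmooth data without a constraint qualification. In [10] the extra term is the support function of the following set, which goes back to Dubovitskii and Milyutin [5].

**Definition.** Let $Q$ be a convex subset of a normed space $X$, and let $x\in Q$, $d\in X$. For $k\in\mathbb N$, let $V_k(x,d|Q)$ consist of the vectors $v\in X$ such that

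$$
x+\varepsilon d+\varepsilon^2(v+u)\in Q\qquad\text{whenever } 0<\varepsilon<1/k,\ \|u\|<1/k.
$$

The increasing union $V(x,d|Q):=\bigcup_kV_k(x,d|Q)$ is the set of *second-order admissible variations*. It is open and convex.

For $(\mathcal P)$, the relevant convex set consists of the essentially bounded selections of $Q(\cdot)$. One must then show that its set of variations is nonempty and compute the support function of that set. Páles and Zeidan did both in [13]. Their main result, [13, Theorem 3.1], gives integrable multipliers and writes the extra term as an explicit integral. Pointwise second-order tangents have also been used for particular control systems; see, e.g., [3], [6].

The proof in [13] is the only one known to us. It takes a multiplier rule from [10], a finite-dimensional support formula from [11], and the theory of $L^1$-closed decomposable sets from [12]. It also uses measurable selection theorems, an interchange theorem for integrals, the Yosida–Hewitt decomposition, and a dual description of the variations in $L^\infty$. We use none of these results. The theorem is not new; our contribution is the proof, which is shorter for three reasons.

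(i) One inequality puts a unit ball inside $V_k$, with $k$ independent of $t$ (Lemma 2.1). This replaces the dual description and the case analysis in [13, Lemma 2.4 and Theorem 2.5].

(ii) At each $t$ we choose the best of the first $j$ rational vectors that lie in $V_j$. The resulting simple functions give nonemptiness, measurability, and the integral formula at once (Theorem 2.3).

(iii) The pointwise normality and complementarity of the multiplier follow from the finiteness of the extra term. No description of normal cones in $L^\infty$ is needed.

Several ideas are borrowed. The quotient in (2.5) and its lower limit originate with Kawasaki [8], [9], and the formula of Lemma 2.2 is from [11]. The quadratic inequality (2.3), the use of an interior point to build a variation, and the exhaustion by the sets $V_k$ all occur in some form in [13]. The choice in (ii) is an elementary version of the countable selection arguments behind interchange theorems such as those of [7]. In section 3, the separation step follows the scheme of [5], [10], and the integrability step shortens the argument of [13].

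Besides the Hahn–Banach, open mapping, Radon–Nikodym, and monotone convergence theorems, we use two classical facts.

- *Fenchel–Moreau theorem* [14, Theorem 11.1]. If $f:\mathbb R^m\to(-\infty,+\infty]$ has an affine minorant and $f\not\equiv+\infty$, then its largest lower semicontinuous convex minorant $\overline{\mathrm{co}}\,f$ equals its biconjugate $f^{**}$.
- *Lyusternik's theorem* [4]. Let a map $E$ between Banach spaces be strictly Fréchet differentiable at $\hat z$, with $E(\hat z)=0$ and $E'(\hat z)$ onto. Then there is a constant $C$ such that $\operatorname{dist}(z,E^{-1}(0))\le C\|E(z)\|$ for all $z$ near $\hat z$.

Section 2 computes the variations. The main theorem is stated and proved in section 3.

## 2. Second-order variations of convex sets

We write $\delta^*(\cdot|Q)$ for the support function of $Q$, $N(x|Q)$ for the normal cone, and $T(x|Q)$ for the closure of $\operatorname{cone}(Q-x)$. The closed ball in $\mathbb R^m$ with center $c$ and radius $\rho$ is $\mathbb B_\rho(c)$.

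In any normed space one has the standard inclusion (cf. [2], [10])

$$
V(x,d|Q)+s(q-x)\subset V(x,d|Q)\qquad(q\in Q,\ s\ge0).\tag{2.1}
$$

Indeed, with $\theta=s\varepsilon^2$ and $\tau=\varepsilon/(1-\theta)$,

$$
x+\varepsilon d+\varepsilon^2\big(v+s(q-x)+u\big)=(1-\theta)\big[x+\tau d+\tau^2(1-\theta)(v+u)\big]+\theta q .
$$

If $v\in V(x,d|Q)$, the bracket lies in $Q$ for small $\varepsilon$ and $u$.

Now let $Q\subset\mathbb R^m$ be closed and convex, and fix $x\in Q$ and $d\in\mathbb R^m$. Abbreviate the sets of variations to $V_k$ and $V$, and put

$$
a(\xi):=\delta^*(\xi|Q)-\langle\xi,x\rangle,\qquad b(\xi):=\langle\xi,d\rangle.\tag{2.2}
$$

The function $a$ is lower semicontinuous, takes values in $[0,+\infty]$, and vanishes exactly on $N(x|Q)$. By separation, $x+\varepsilon d+\varepsilon^2v\in Q$ if and only if

$$
\varepsilon b(\xi)+\varepsilon^2\langle\xi,v\rangle\le a(\xi)\tag{2.3}
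$$

for all $\xi\in\mathbb R^m$. The criticality condition of [13] is that, for some $M>0$,

$$
b(\xi)^2\le M|\xi|\,a(\xi)\qquad\text{whenever } b(\xi)>0.\tag{2.4}
$$

**Lemma 2.1.** *Assume (2.4) and $\mathbb B_\rho(c)\subset Q$ with $\rho>0$. Put $s:=(M+4)/(2\rho)$. Then $\mathbb B_1(s(c-x))\subset V_k$ for every integer $k\ge\sqrt{2s}$.*

*Proof.* It suffices to verify (2.3) for $v=s(c-x)+u$ when $|u|\le2$, $s\varepsilon^2\le1/2$, and $a(\xi)<\infty$. By (2.4) and the inequality of arithmetic and geometric means, $\varepsilon b(\xi)\le\frac12\big(a(\xi)+M\varepsilon^2|\xi|\big)$. Also $\langle\xi,c-x\rangle\le a(\xi)-\rho|\xi|$. Therefore

$$
\varepsilon b(\xi)+\varepsilon^2\langle\xi,v\rangle\le\Big(\tfrac12+s\varepsilon^2\Big)a(\xi)+\varepsilon^2|\xi|\Big(\tfrac M2+2-s\rho\Big)\le a(\xi).\qquad\square
$$

Under (2.4), set $N_d:=\{\xi\in N(x|Q)\mid b(\xi)=0\}$ and define

$$
\kappa(\xi):=\begin{cases}-\dfrac{b(\xi)^2}{4a(\xi)}&\text{if } b(\xi)>0,\\[1ex] 0&\text{otherwise,}\end{cases}
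\qquad
\sigma(x,d|Q)(\xi):=\begin{cases}\displaystyle\liminf_{\zeta\to\xi}\kappa(\zeta)&\text{if }\xi\in N_d,\\[1ex] +\infty&\text{otherwise.}\end{cases}\tag{2.5}
$$

The quotient is zero if $a(\xi)=+\infty$. Since $-M|\xi|/4\le\kappa(\xi)\le0$, the function $\sigma=\sigma(x,d|Q)$ is finite and nonpositive on $N_d$, and $\sigma(0)=0$. It is positively homogeneous.

*Remark 2.1.* In [13] the lower limit is restricted to $b(\zeta)>0$, and the minorants defining $\overline{\mathrm{co}}\,\sigma$ are tested only at nonzero points. The first restriction changes nothing if $d\ne0$, and the second changes nothing if $N_d\ne\{0\}$. In the two remaining cases a convention is needed. Ours gives $\sigma=0$ on $N_d$ when $d=0$, and $\overline{\mathrm{co}}\,\sigma(0)=0$ always. These are the values required by the support formula stated in [13, Theorem 2.6].

**Lemma 2.2.** *Assume (2.4) and $\operatorname{int}Q\ne\emptyset$. Then $\delta^*(\cdot|V)=\overline{\mathrm{co}}\,\sigma$, and this function equals $+\infty$ outside $N_d$.*

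*Proof.* Suppose that $\langle\zeta,v\rangle<0$. Maximizing the left-hand side of (2.3) in $\varepsilon$ shows that

$$
\langle\zeta,v\rangle\le\kappa(\zeta)\iff \varepsilon b(\zeta)+\varepsilon^2\langle\zeta,v\rangle\le a(\zeta)\ \text{ for all }\varepsilon>0.\tag{2.6}
$$

If $b(\zeta)\le0$, both sides are true. If $b(\zeta)>0$, it is enough to test the maximizer $\varepsilon_\zeta:=-b(\zeta)/(2\langle\zeta,v\rangle)$.

We claim that $V$ is the interior of the convex set

$$
\Gamma:=\{v\in\mathbb R^m\mid\langle\xi,v\rangle\le\sigma(\xi)\text{ for all }\xi\}.
$$

Let $v\in V_k$ and $0\ne\xi\in N_d$. Applying (2.3) to $v+\eta\xi$ with small $\eta>0$ gives $\langle\xi,v\rangle<0$. For $\zeta$ near $\xi$ we thus have $\langle\zeta,v\rangle<0$ and, since $b(\xi)=0$, also $\varepsilon_\zeta<1/k$. Hence $\langle\zeta,v\rangle\le\kappa(\zeta)$ by (2.6). Letting $\zeta\to\xi$ yields $\langle\xi,v\rangle\le\sigma(\xi)$. So the open set $V$ lies in $\operatorname{int}\Gamma$.

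Conversely, suppose that $v\in\operatorname{int}\Gamma$ and $v\notin V$. Then there are $\varepsilon_j\to0+$, $v_j\to v$, and unit vectors $\zeta_j$ with

$$
0\le a(\zeta_j)<\varepsilon_jb(\zeta_j)+\varepsilon_j^2\langle\zeta_j,v_j\rangle.\tag{2.7}
$$

We may assume that $\zeta_j\to\xi$. Lower semicontinuity gives $a(\xi)=0$, and dividing (2.7) by $\varepsilon_j$ gives $b(\xi)\ge0$. By (2.4), $b(\xi)=0$, so $\xi\in N_d$. Since $v$ is interior to $\Gamma$,

$$
\lim_j\langle\zeta_j,v_j\rangle=\langle\xi,v\rangle<\sigma(\xi)\le\liminf_j\kappa(\zeta_j).
$$

Thus $\langle\zeta_j,v_j\rangle<\kappa(\zeta_j)\le0$ for large $j$, and (2.6) contradicts (2.7). The claim is proved.

By Lemma 2.1, $V\ne\emptyset$, so $V$ is dense in $\Gamma$. By homogeneity, the conjugate of $\sigma$ is the indicator function of $\Gamma$. Hence

$$
\overline{\mathrm{co}}\,\sigma=\sigma^{**}=\delta^*(\cdot|\Gamma)=\delta^*(\cdot|V).
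$$

Finally, fix $v\in\Gamma$. The function equal to $\langle\cdot,v\rangle$ on the closed convex cone $N_d$ and to $+\infty$ elsewhere is a lower semicontinuous convex minorant of $\sigma$. This gives the last assertion. $\square$

We pass to $L^\infty_m:=L^\infty(\Omega,\mathbb R^m)$; the space $L^1_m$ is defined likewise. From now on, $Q$ is a measurable set-valued map on $\Omega$ with closed convex values in $\mathbb R^m$. As in [13], we assume that there are $r\ge\rho>0$ such that

$$
\text{for a.e. } t \text{ there is } c_t\in\mathbb R^m \text{ with } \mathbb B_\rho(c_t)\subset Q(t)\cap\mathbb B_r(0).\tag{2.8}
$$

Put $\mathbf Q:=\{x\in L^\infty_m\mid x(t)\in Q(t)\text{ a.e.}\}$.

**Theorem 2.3.** *Assume (2.8). Let $x\in\mathbf Q$ and $d\in L^\infty_m$, and suppose that $(Q(t),x(t),d(t))$ satisfies (2.4) for a.e. $t$, with one constant $M$. Put*

$$
\mathbf V:=V(x,d|\mathbf Q),\qquad\gamma(t,\xi):=\overline{\mathrm{co}}\,\sigma(x(t),d(t)|Q(t))(\xi).
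$$

*Then $\mathbf V\ne\emptyset$. For each $\varphi\in L^1_m$, the function $\gamma(\cdot,\varphi(\cdot))$ is measurable, has an integrable minorant, and satisfies*

$$
\delta^*(\varphi|\mathbf V)=\int_\Omega\gamma(t,\varphi(t))\,d\mu(t).\tag{2.9}
$$

*Proof.* After discarding a null set, we may assume that the hypotheses and the bound $|x(t)|\le\|x\|_\infty$ hold for all $t$. Write $V_k(t)$ and $V(t)$ for the sets of variations associated with $(Q(t),x(t),d(t))$.

Since $Q(t)$ is closed, rational $\varepsilon$ and $u$ suffice in the definition of $V_k(t)$. This has two consequences. First, $\{t\mid\omega\in V_k(t)\}$ is measurable for each $\omega\in\mathbb R^m$, because $t\mapsto\operatorname{dist}(f(t),Q(t))$ is measurable whenever $f$ is. Second, for $v\in L^\infty_m$,

$$
v\in V_k(x,d|\mathbf Q)\iff v(t)\in V_k(t)\text{ for a.e. }t.\tag{2.10}
$$

Here "$\Leftarrow$" is immediate, and "$\Rightarrow$" follows by testing with rational $\varepsilon$ and constant rational $u$.

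Enumerate $\mathbb Q^m$ as $\omega_1,\omega_2,\dots$. By Lemma 2.1, each $V_j(t)$ with $j\ge\sqrt{2s}$ contains a unit ball whose center has norm at most $s(r+\|x\|_\infty)$. Finitely many rational vectors suffice to meet all such balls. Hence there is $j_0$ such that

$$
S_j(t):=\{\omega_1,\dots,\omega_j\}\cap V_j(t)\ne\emptyset\qquad\text{for all } j\ge j_0,\ t\in\Omega.
$$

For $j\ge j_0$, let $v_j(t)$ be the first element of $S_j(t)$ that maximizes $\langle\varphi(t),\cdot\rangle$ over $S_j(t)$. Then $v_j$ is a measurable simple function, and $v_j\in\mathbf V$ by (2.10). In particular, $\mathbf V\ne\emptyset$.

The sets $S_j(t)$ increase to $\mathbb Q^m\cap V(t)$, which is dense in the open set $V(t)$. By Lemma 2.2,

$$
\langle\varphi(t),v_j(t)\rangle\ \uparrow\ \delta^*(\varphi(t)|V(t))=\gamma(t,\varphi(t)).
$$

The functions on the left are integrable. This proves the measurability and minorant assertions, and monotone convergence gives "$\ge$" in (2.9). The opposite inequality follows from (2.10). $\square$

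*Remark 2.2.* The uniform condition (2.4) is also necessary for $\mathbf V\neq\emptyset$, although we shall not need this. Let $v\in V_k(x,d|\mathbf Q)$ and $C>\max(\|v\|_\infty,k\|d\|_\infty)$. For a.e. $t$ and all $\xi$, we have $\varepsilon b(\xi)\le a(\xi)+C\varepsilon^2|\xi|$. This follows from (2.10) and (2.3) if $0<\varepsilon<1/k$, and it is trivial if $\varepsilon\ge1/k$. When $b(\xi)>0$, the choice $\varepsilon=b(\xi)/(2C|\xi|)$ gives (2.4) with $M=4C$. Thus [13, Theorem 2.5 and Corollary 2.7] are recovered as well.

## 3. Application to the optimization problem

Let $Y,Z$ be Banach spaces and let $\mathcal D\subset Z$ be open. The data of $(\mathcal P)$ are $F_0,\dots,F_p:\mathcal D\to\mathbb R$, $K:\mathcal D\to Y$, a map $Q$ as in section 2 satisfying (2.8), and functions $g,h$ that define maps

$$
G:\mathcal D\to L^\infty_m,\quad G(z):=g(\cdot,z),\qquad H:\mathcal D\to L^\infty_n,\quad H(z):=h(\cdot,z).
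$$

A sequence is called *$\Pi$-null* if it is bounded in $L^\infty$ and tends to zero in $L^1$. For a function $F$ that is Lipschitz near $\hat z$, Clarke's derivative is

$$
F^o(\hat z;z):=\limsup_{z_1\to\hat z,\ \varepsilon\to0+}\frac{F(z_1+\varepsilon z)-F(z_1)}{\varepsilon}.
$$

It is continuous and sublinear in $z$ [1].

Fix an admissible point $\hat z$ and put $x:=G(\hat z)$. We call $\hat z$ *regular* if the following hold.

- $(R_1)$ $F_0,\dots,F_p$ are Lipschitz near $\hat z$, and $G,H,K$ are strictly Fréchet differentiable at $\hat z$, with derivatives $G',H',K'$.
- $(R_2)$ There are a map $A:L^\infty_m\to Z$ with $A(0)=0$ and a bounded linear operator $B:L^\infty_n\to Z$ such that $H'B=\mathrm{id}$ and
$$H'A(w)=0,\qquad G'A(w)-w\in T(x|\mathbf Q)\qquad(w\in L^\infty_m).$$
- $(R_3)$ If $(w_j)\subset L^\infty_m$ and $(\eta_j)\subset L^\infty_n$ are $\Pi$-null, then $(G'B\eta_j)$ is $\Pi$-null. Moreover, for $z_j=A(w_j)$ and for $z_j=B\eta_j$, we have $F_i^o(\hat z;z_j)\to0$ for all $i$, and $K'z_j\to0$ weakly.
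- $(R_4)$ The operator $K'(\mathrm{id}-BH')$ has closed range.

Given $y\in Z$, put $d:=G'y$. The direction $y$ is *critical* if the following hold.

- $(C_1)$ $F_i^o(\hat z;y)\le0$ for $i=0,\dots,p$.
- $(C_2)$ $(Q(t),x(t),d(t))$ satisfies (2.4) for a.e. $t$, with one constant $M$.
- $(C_3)$ $H'y=0$ and $K'y=0$.

It is *regular* if the numbers

$$
F_i'':=\limsup_{\varepsilon\to0+}\frac{2}{\varepsilon^2}\big(F_i(\hat z+\varepsilon y)-F_i(\hat z)-\varepsilon F_i^o(\hat z;y)\big)\qquad(i=0,\dots,p)
$$

are finite and the norm limits

$$
L'':=\lim_{\varepsilon\to0+}\frac2{\varepsilon^2}\big(L(\hat z+\varepsilon y)-L(\hat z)-\varepsilon L'y\big)\qquad(L=G,H,K)
$$

exist.

The hypotheses of [13, Theorem 3.1] imply all of these. There the derivatives of $g$ and $h$ are assumed to exist $L^\infty$-uniformly in $t$. This gives the corresponding derivatives of $G$ and $H$, with $(G'z)(t)=g'(t,\hat z)z$ and $G''(t)=g''(t,\hat z,y)$, and likewise for $H$.

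**Theorem 3.1** (Páles and Zeidan [13]). *Let $\hat z$ be a regular local minimum of $(\mathcal P)$, and let $y$ be a regular critical direction. Then there are $\lambda_0,\dots,\lambda_p\ge0$, $\varphi\in L^1_m$, $\psi\in L^1_n$, and $y^*\in Y^*$, not all zero, such that*

$$
\lambda_iF_i(\hat z)=0\quad(i=1,\dots,p),\qquad\lambda_iF_i^o(\hat z;y)=0\quad(i=0,\dots,p),\tag{3.1}
$$

$$
\varphi(t)\in N(x(t)|Q(t)),\qquad\langle\varphi(t),d(t)\rangle=0\qquad\text{for a.e. }t,\tag{3.2}
$$

$$
\sum_{i=0}^p\lambda_iF_i^o(\hat z;z)+\langle y^*,K'z\rangle+\int_\Omega\big[\langle\varphi,G'z\rangle+\langle\psi,H'z\rangle\big]\,d\mu\ge0\qquad(z\in Z),\tag{3.3}
$$

*and*

$$
\sum_{i=0}^p\lambda_iF_i''+\langle y^*,K''\rangle+\int_\Omega\big[\langle\varphi,G''\rangle+\langle\psi,H''\rangle\big]\,d\mu\ge2\int_\Omega\gamma(t,\varphi(t))\,d\mu(t),\tag{3.4}
$$

*where $\gamma(t,\xi):=\overline{\mathrm{co}}\,\sigma(x(t),d(t)|Q(t))(\xi)$.*

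*Proof.* Put $E:=(H,K)$ and $W:=L^\infty_n\times Y$. The set $\mathbf V:=V(x,d|\mathbf Q)$ is open and convex, and it is nonempty by Theorem 2.3. Let $J$ be the set of indices $i$ such that $F_i^o(\hat z;y)=0$ and either $i=0$ or $F_i(\hat z)=0$. We take $\lambda_i=0$ for $i\notin J$, which ensures (3.1).

*Step 1: Separation.* We find $\lambda_i\ge0$ $(i\in J)$, $x^*\in(L^\infty_m)^*$, and $e^*=(h^*,y^*)\in W^*$, not all zero, such that

$$
\Lambda(z)+\tfrac12\Lambda''\ge\langle x^*,v\rangle\qquad(z\in Z,\ v\in\mathbf V),\tag{3.5}
$$

where

$$
\begin{aligned}
\Lambda(z)&:=\sum_i\lambda_iF_i^o(\hat z;z)+\langle x^*,G'z\rangle+\langle e^*,E'z\rangle,\\
\Lambda''&:=\sum_i\lambda_iF_i''+\langle x^*,G''\rangle+\langle e^*,E''\rangle.
\end{aligned}
$$

Since $H'B=\mathrm{id}$, the solutions of $H'z=\eta$ are the vectors $B\eta+(\mathrm{id}-BH')z_1$ with $z_1\in Z$. Hence $(\eta,y_1)$ lies in the range of $E'$ exactly when $y_1-K'B\eta$ lies in the range of $K'(\mathrm{id}-BH')$. By $(R_4)$, the range of $E'$ is therefore closed. If it is not all of $W$, choose $e^*\ne0$ annihilating it, with its sign such that $\langle e^*,E''\rangle\ge0$. Then (3.5) holds with $\lambda=0$ and $x^*=0$.

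Assume now that $E'$ is onto. Let $\mathcal C$ be the set of $(\alpha,u,e)\in\mathbb R^J\times L^\infty_m\times W$ for which some $z\in Z$ satisfies

$$
F_i^o(\hat z;z)+\tfrac12F_i''<\alpha_i\ \ (i\in J),\qquad G'z+\tfrac12G''-u\in\mathbf V,\qquad E'z+\tfrac12E''=e.\tag{3.6}
$$

This set is nonempty and convex, and it is open by the open mapping theorem.

Suppose that $0\in\mathcal C$, and let $z$ be a corresponding vector in (3.6). For any curve $z_\varepsilon=\hat z+\varepsilon y+\varepsilon^2z+o(\varepsilon^2)$, compare the values at $z_\varepsilon$ with those at $\hat z+\varepsilon y$. By $(R_1)$ and the definition of $F_i^o$, this gives

$$
\begin{aligned}
E(z_\varepsilon)&=\varepsilon^2\big(E'z+\tfrac12E''\big)+o(\varepsilon^2)=o(\varepsilon^2),\\
G(z_\varepsilon)&=x+\varepsilon d+\varepsilon^2\big(G'z+\tfrac12G''\big)+o(\varepsilon^2),\\
F_i(z_\varepsilon)&\le F_i(\hat z)+\varepsilon F_i^o(\hat z;y)+\varepsilon^2\big(F_i^o(\hat z;z)+\tfrac12F_i''\big)+o(\varepsilon^2).
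\end{aligned}
$$

By the first line and Lyusternik's theorem, such a curve can be chosen with $E(z_\varepsilon)=0$. The second line and the definition of $\mathbf V$ give $G(z_\varepsilon)\in\mathbf Q$ for small $\varepsilon$. The third line gives $F_i(z_\varepsilon)<F_i(\hat z)$ for small $\varepsilon$ if $i\in J$ or $F_i^o(\hat z;y)<0$. Every other index has $i\ge1$ and $F_i(\hat z)<0$. Thus $z_\varepsilon$ is admissible and $F_0(z_\varepsilon)<F_0(\hat z)$, a contradiction.

Hence $0\notin\mathcal C$, and some nonzero continuous linear functional $(\lambda,x^*,e^*)$ is nonnegative on $\mathcal C$. Since each $\alpha_i$ may be increased freely, $\lambda_i\ge0$. Given $z\in Z$ and $v\in\mathbf V$, take $u=G'z+\frac12G''-v$ and $e=E'z+\frac12E''$, and let $\alpha_i$ decrease to $F_i^o(\hat z;z)+\frac12F_i''$. This proves (3.5).

As $\Lambda$ is positively homogeneous and $\mathbf V\ne\emptyset$, (3.5) yields

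$$
\Lambda(z)\ge0\quad(z\in Z),\qquad\Lambda''\ge2\delta^*(x^*|\mathbf V).\tag{3.7}
$$

In particular, $x^*$ is bounded above on $\mathbf V$. Letting $s\to\infty$ in (2.1), we conclude that $x^*\le0$ on $\mathbf Q-x$, and hence on $T(x|\mathbf Q)$.

*Step 2: Integrability.* Put $\Phi(z):=\sum_i\lambda_iF_i^o(\hat z;z)+\langle y^*,K'z\rangle$. By $(R_2)$ and the preceding conclusion, $\langle x^*,G'A(w)\rangle\le\langle x^*,w\rangle$. So the inequalities $\Lambda(A(w))\ge0$ and $\Lambda(B\eta)\ge0$ give

$$
-\langle x^*,w\rangle\le\Phi(A(w)),\qquad-\langle h^*,\eta\rangle\le\Phi(B\eta)+\langle x^*,G'B\eta\rangle.
$$

Apply the first inequality to $\pm w_j$, where $(w_j)$ is $\Pi$-null. By $(R_3)$, $\langle x^*,w_j\rangle\to0$. The second inequality then shows in the same way that $h^*$ tends to zero along $\Pi$-null sequences.

If measurable sets $S_j$ decrease to $\emptyset$, their characteristic functions $\chi_{S_j}$ form a $\Pi$-null sequence. Thus, for each coordinate vector $\xi$, the set function $S\mapsto\langle x^*,\chi_S\xi\rangle$ is countably additive, and it vanishes on null sets. The Radon–Nikodym theorem gives $\varphi\in L^1_m$ that represents $x^*$ on simple functions, and hence on $L^\infty_m$ by density. Likewise, $h^*$ is represented by some $\psi\in L^1_n$. The multipliers $\lambda,\varphi,\psi,y^*$ are not all zero.

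*Step 3: The pointwise conditions.* The first inequality in (3.7) is now (3.3). By Theorem 2.3, the second is (3.4). The left-hand side of (3.4) is finite, and $\gamma(\cdot,\varphi(\cdot))$ has an integrable minorant. Hence $\gamma(t,\varphi(t))<+\infty$ for a.e. $t$, and the last assertion of Lemma 2.2 gives (3.2). $\square$
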